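# EIGENVALUES OF HERMITIAN SUMS AS AVERAGES WITH UNIVERSAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convexity of spectral functions reflects the fact that the eigenvalue vector $\lambda(X+Y)$ of a sum of Hermitian matrices is a convex combination of permutations of $\lambda(X)+\lambda(Y)$. We show that the weights in this combination can be fixed in advance: one sequence $p_k\le C\exp(-ck^{1/8})$ serves for all matrices of all sizes. Thus $O(\log^8(2/\delta))$ permutations carry all but $\delta$ of the weight, whereas a general majorization in $\mathbb R^n$ may need $(1-\delta)n$. No such sequence can decay faster than geometrically. We apply the result to approximately convex spectral functions and to random unitary mixing.

**Key words.** spectral function, majorization, Horn's problem, Littlewood–Richardson tableau, entropy, approximate convexity

**AMS subject classifications.** 15A42, 05E10, 26B25, 52A27

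## 1. Introduction.

Write $\lambda(X)$ for the vector of eigenvalues of an $n\times n$ Hermitian matrix $X$, in nonincreasing order. A function $f:\mathbb R^n\to(-\infty,+\infty]$ is *symmetric* if it is invariant under permutations of the coordinates. A theorem of Davis [5] says that when $f$ is symmetric and convex, the *spectral function* $f\circ\lambda$ is convex. Lewis [14] derived this, for lower semicontinuous $f$, from the conjugacy formula $(f\circ\lambda)^*=f^*\circ\lambda$, and compared that approach with an older one through Schur convexity. The older approach uses Fan's majorization [7], which amounts to a representation

$$\lambda(X+Y)=\sum_k p_kP_k\bigl(\lambda(X)+\lambda(Y)\bigr), \tag{1.1}$$

where the $P_k$ are permutation matrices and the weights $p_k>0$ sum to one.

The left side involves one addition of matrices, while the right side may involve $n$ vectors. We ask how much of this averaging is really needed. Majorization alone gives no useful answer: to obtain $(1/n,\dots,1/n)$ from $(1,0,\dots,0)$, every weight must be at most $1/n$.

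Our main result (Theorem 4.4) is that sums of two matrices behave quite differently. *There is one sequence of weights, with $p_k\le C\exp(-ck^{1/8})$, such that* (1.1) *can be solved for the $P_k$, whatever $n$, $X$ and $Y$ may be.* In particular, the entropy $H(p)=\sum p_k\log_2(1/p_k)$ is an absolute constant. The decay cannot be faster than geometric (§5). We do not know whether geometric decay can be attained.

As an illustration, call $f$ *$\varepsilon$-convex* [10] if

$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+\varepsilon\qquad(0<t<1). \tag{1.2}$$

Conjugation sees only $f^{**}$, which can be far from $f$. For example, the entropy on the unit simplex is 1-convex, yet exceeds its biconjugate by $\log_2n$ at the barycenter (cf. [4, 6]). Nevertheless, our theorem shows that a symmetric $\varepsilon$-convex function induces a $C\varepsilon$-convex spectral function, with $C$ absolute.

The closest earlier result known to us is due to Kalton and Sukochev [11]. For compact operators and $0<\delta<1$, they show that $1-\delta$ times the singular value sequence of a sum is a finite convex combination of sequences dominated, after rearrangement, by the sum of the two singular value sequences. This suffices for norms. Both the contraction and the domination are absent from the identity (1.1). Maurey's sampling argument [16] approximates any convex combination by $O(\delta^{-2})$ terms in the Euclidean norm, but has no dimension-free analogue in $\ell_1$. A different refinement of Fan's theorem, using the alignment of eigenspaces, appears in [1].

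The proof has three steps. Section 2 converts certain lists of transfers between coordinates into averages of permutations. Section 3 treats a wider class of moves, which we call regular exchanges. Section 4 uses the solution of Horn's problem [12, 13] to split a Hermitian sum into two regular exchanges. We end with examples and applications.

## 2. Averages and transfers.

A *law* is a finite or countable family $p=(p_k)$ of positive numbers with sum one. It has *degree* $d$ if $O(m^d)$ of its terms are at least $2^{-m}$. For $d\ge1$ this gives $p_k\le C\exp(-ck^{1/d})$ after sorting. Degrees add when we form the product law $p\times q=(p_kq_l)$.

We write $x\to_p y$ if $y=\sum p_kP_kx$ for some permutation matrices $P_k$. Clearly $x\to_px$. The relation is unaffected by permuting either vector, and relations with the same law may be concatenated. We will use König's theorem: a nonnegative integer matrix whose row and column sums all equal $N$ is a sum of $N$ permutation matrices.

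**LEMMA 2.1.**

(a) *If $x\to_py$ and $y\to_qz$, then $x\to_{p\times q}z$.*

(b) *If $(x,\dots,x)\to_p(y^1,\dots,y^N)$ in $\mathbb R^{Nn}$, then $x\to_{p\times u}(y^1+\dots+y^N)/N$, where $u$ is the uniform law on $N$ points.*

(c) *For fixed $p$ and $n$, the set of pairs with $x\to_py$ is closed.*

*Proof.* Part (a) is immediate. For (b), apply König's theorem to the sum of the $N^2$ blocks of each $P_k$. Part (c) follows by a diagonal argument, since each $P_k$ ranges over a finite set. □

Fix $x\in\mathbb R^n$. A *transfer* of an amount $a>0$ from $j$ to $i$ is permitted when $x_j>x_i$. Its *effect* is $a(e_i-e_j)$ and its *weight* is $a/(x_j-x_i)$. In a finite list of transfers, the *load* of an index is the sum of the weights of the transfers meeting it. The list is *$A$-thin* if, for each integer $m\ge1$, each index meets at most $Am$ transfers of weight at least $2^{-m}$.

**LEMMA 2.2.** *For each positive integer $A$ there is a law $p$ of degree 2 such that, in every dimension, $x\to_px+d$ whenever $d$ is the total effect of an $A$-thin list with loads at most $9/10$.*

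*Proof.* For $i\ne j$, let $B_{ij}$ be the total weight of the transfers between $i$ and $j$. Choose the diagonal of $B$ so that its row sums are one. Then $B$ is symmetric and $Bx=x+d$.

Expanding each weight in binary, we write the off-diagonal part of $B$ as $\sum_{m\ge1}2^{-m}E_m$. Here $E_m$ is a symmetric nonnegative integer matrix with row sums at most $Am$. Choose $M$ so that

$$R=2^M-A(M+2)\ge\tfrac9{10}2^M.$$

By adding diagonal entries, raise the row sums of $\sum_{m\le M}2^{M-m}E_m$ to $R$, and those of $E_m$ to $Am$ for each $m>M$. König's theorem gives $R$ permutation matrices, to which we give weight $2^{-M}$, and for each $m>M$ another $Am$, to which we give weight $2^{-m}$. These weights sum to one, because $\sum_{m>M}m2^{-m}=(M+2)2^{-M}$. The resulting average agrees with $B$ off the diagonal, and hence everywhere. □

## 3. Regular exchanges.

Divide the indices of $x$ into *donors* and *recipients*. An *exchange* is a family of amounts $\phi_{vl}=\phi_{lv}\ge0$, vanishing unless $v$ and $l$ have opposite types. If $\phi_{vl}>0$ we call $v$ and $l$ *partners*. Put $s_v=\sum_l\phi_{vl}$. The exchange *carries* $x$ to $y$, where $y_v=x_v-s_v$ for donors and $y_v=x_v+s_v$ for recipients. Let $R_v$ be the closed interval with ends $x_v$ and $y_v$.

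The exchange is *regular* if, for every $v$, there are intervals $J_{vl}\subset R_l$ of length $\phi_{vl}$, one for each partner $l$, such that

- their interiors are disjoint, and
- they lie in $(-\infty,y_v]$ if $v$ is a donor, and in $[y_v,+\infty)$ if $v$ is a recipient.

Indices with $s_l=0$ play no role. For the others, the *size* $\sigma_l$ is the integer power of two with $s_l\le\sigma_l<2s_l$. In a regular exchange each donor lies above its partners, and

$$|x_v-x_l|\ge\max(s_v,s_l)\quad\text{for partners }v,l, \tag{3.1}$$

$$\sum_l\frac{\phi_{vl}}{|x_v-x_l|}\le\sum_l\int_{J_{vl}}\frac{dt}{|x_v-t|}\le\int_{s_v}^{2s_v}\frac{dt}t=\ln2. \tag{3.2}$$

So the exchange is a list of transfers with loads at most $\ln2$. Disjointness also gives, for every interval $W$ and every $\sigma>0$,

$$\sum\{\phi_{vl}\mid x_l\in W,\ \sigma_l\le\sigma\}\le|W|+\sigma. \tag{3.3}$$

This list need not be thin. We first reduce it to a union of stars. The argument combines the rounding method of Beck and Fiala [2] with the grouping device of Shmoys and Tardos [17].

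**LEMMA 3.1.** *Given a regular exchange $\phi$, there is an exchange $\psi$, vanishing wherever $\phi$ does and having the same totals $s_v$ and the same loads, such that for all $v$, $W$ and $\sigma$,*

$$\sum\{\psi_{vl}\mid x_l\in W,\ \sigma_l\le\sigma\}\le5|W|+41\sigma. \tag{3.4}$$

*Moreover, in each pair with $\psi_{vl}>0$ we can name one member the leaf and the other the center, so that no index is the leaf of more than seven pairs.*

*Proof.* For each $v$ and each size $\tau$, list the partners of size $\tau$ in order of position. Cut this list into consecutive *blocks*, closing a block as soon as its total amount reaches $\tau$. Every block has total less than $2\tau$, and all but possibly the last have total at least $\tau$. Each pair of partners belongs to two blocks, one for each member.

Initially all pairs of partners are *live*. If an index meets between one and seven live pairs, name it their leaf and freeze their amounts; these pairs cease to be live. This can happen only once to each index.

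Otherwise, suppose there are $E>0$ live pairs. They meet at most $E/4$ indices, and at most $2E/5$ blocks contain five or more of them. Preserving the total and the load at these indices, and the totals of these blocks, imposes at most $9E/10$ linear conditions on the live amounts. So a nonzero perturbation preserves them all. It has a negative entry, since it preserves totals. Follow it until some amount first vanishes, and delete the pairs whose amounts vanish. Continue until no live pair remains.

The total of a block is constant until at most four of its pairs are live, and each of these pairs ends with amount at most $\tau$. So the total grows by at most $4\tau$. Among the blocks of $v$ of size $\tau$ that meet $W$, all but at most three lie wholly in $W$ and had total at least $\tau$. Their totals grow by a factor of at most five. The exceptional blocks contribute at most $18\tau$. Summing over $\tau\le\sigma$ and using (3.3) gives (3.4). □

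A center may still have many leaves. The next lemma lets some leaves serve as relays for others.

**LEMMA 3.2.** *Given $K\ge1$ and $0<\eta<1$, there is an integer $A$ with the following property. Suppose that $v$ transfers amounts $a_l>0$ to the indices $l\in S$, that $\sum_{l\in S} a_l\le D\le \min_{l\in S}(x_v-x_l)$, and that*

$$\sum\{a_l\mid x_l\in W,\ a_l\le\mu\}\le K(|W|+\mu) \tag{3.5}$$

*for all intervals $W$ and all $\mu>0$. Then some $A$-thin list on $S\cup\{v\}$ has the same effect and increases no load by more than $2\eta$.*

*Proof.* Fix integers $L\ge K(1+1/\eta)$ and $N\ge2(L+1)/\eta$. A *task* $(u,T)$ requires $u$ to deliver $a_l$ to each $l\in T$. Its *mass* is $a(T)=\sum_{l\in T}a_l$. We start with the task $(v,S)$.

To process a nonempty task $(u,T)$, put $\mu=a(T)/N$. List the $l\in T$ with $a_l\le\mu$ in nonincreasing order of $x_l$. Starting at zero, lay out consecutive intervals of lengths $a_l$, each closed on the left and open on the right. Let $l_h$ be the index whose interval contains $h\mu$, for those $h=0,1,\dots$ for which there is one. These indices are distinct. Let $T_h$ consist of the indices listed after $l_h$ and before $l_{h+1}$, or to the end of the list if $l_{h+1}$ is undefined. Set $T_h=\emptyset$ if $l_h$ is undefined. Then $a(T_h)\le\mu$.

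Now $u$ sends $a_l$ to each $l\in T$ with $a_l>\mu$, and $a_{l_h}+a(T_{h+L})$ to each $l_h$. This is a *batch* of at most $2N$ transfers. There remain the tasks $(l_h,T_{h+L})$, and the task $(u,T_0\cup\dots\cup T_{L-1})$, whose mass is at most $a(T)/2$. Their sets are disjoint and omit the indices just served. Hence the process terminates with the required effect. Each member of $S$ receives exactly one transfer, and is handed at most one task by another index.

If $T_{h+L}\neq\emptyset$, the indices listed from $l_h$ to $l_{h+L}$ have mass at least $L\mu$. By (3.5),

$$x_{l_h}-x_l\ge(L/K-1)\mu\ge\mu/\eta\qquad(l\in T_{h+L}).$$

Thus all our transfers are permitted, and those leaving any member of $S$ have total weight at most $\eta$. The successive batches of any index, including $v$, have total weights at most $1,1/2,1/4,\dots$. So an index meets at most $1+2N(m+1)$ transfers of weight at least $2^{-m}$, and we may take $A=5N$.

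The transfer entering $l\in S$ has weight at most $\eta$ if it comes from $S$. If it comes from $v$, its amount exceeds $a_l$ by at most $D/N$. In both cases the load of $l$ rises by at most $2\eta$.

Finally, consider a task of $v$. Put $\omega_h=1/(x_v-x_{l_h})$, with $\omega_h=0$ when $l_h$ is undefined. Redirecting the mass of each $T_{h+L}$ to $l_h$ raises the load of $v$ by at most

$$\mu\sum_h(\omega_h-\omega_{h+L+1})\le(L+1)\mu/D.$$

The values of $\mu$ for the successive tasks of $v$ sum to at most $2D/N$, so the total increase is at most $\eta$. □

Replacing $x$ by $-x$ gives the same result for transfers into $v$.

**THEOREM 3.3.** *There is a law $p$ of degree 4 such that, in every dimension, $x\to_py$ whenever a regular exchange carries $x$ to $y$.*

*Proof.* Take $\psi$ from Lemma 3.1 and put $\eta=10^{-6}$. We first perform the exchange approximately. We then use the gaps between moved and unmoved copies of $x$ to correct the error.

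*Step 1: grouping.* For each center $v$ and size $\sigma$, list the leaves $l$ of $v$ with $\sigma_l=\sigma$ and $\psi_{vl}<\eta\sigma$ by increasing distance from $x_v$. Cut this list into consecutive *groups* with totals in $[\eta\sigma,2\eta\sigma)$, followed possibly by one *short* group with smaller total. Move the whole amount of each group to its first member. Call the resulting exchange $\tilde\psi$, its totals $\tilde s_l$, and its effect $\tilde d$.

An index is a leaf at most seven times. Hence $|\tilde s_l-s_l|\le28\eta s_l$, and by (3.1) its load as a leaf rises by at most $28\eta$. At the center $v$, the increases caused by the groups of size $\sigma$ telescope, since the groups are consecutive. Their sum is at most the largest group total divided by the smallest distance, and so is at most

$$\frac{\min(2\eta\sigma,s_v)}{\max(s_v,\sigma/2)}\le4\min\Bigl(\eta,\frac\sigma{s_v},\frac{s_v}\sigma\Bigr). \tag{3.6}$$

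Using $\min(\eta,t)\le\sqrt{\eta t}$, we find that the sum of (3.6) over all sizes is at most $28\sqrt\eta$.

*Step 2: relays.* Set the short groups aside. The remaining positive amounts between $v$ and its leaves satisfy $\tilde\psi_{vl}\ge\eta\sigma_l$, so $\tilde\psi_{vl}\le\mu$ implies $\sigma_l\le\mu/\eta$. For each size, at most one group has its first member in a given interval $W$ and another member outside it. By (3.4), the sum in (3.5) is therefore at most $5|W|+41\mu/\eta+4\mu$. Apply Lemma 3.2 to each of these stars, with $K=45/\eta$ and $D=s_v$.

Each index belongs to at most eight stars. As a leaf, it meets at most seven transfers from short groups. As a center, it meets at most one of each size, with weight bounded by (3.6), so at most $2m+5$ of these weights reach $2^{-m}$. Altogether we obtain an $(8A+14)$-thin list with effect $\tilde d$ and loads at most

$$\ln2+28\sqrt\eta+44\eta<3/4.$$

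Multiply all its amounts by $6/5$, which at most doubles the thinness constant. Lemma 2.2 gives

$$x\to_q z,\qquad z=x+\tfrac65\tilde d,$$

for a fixed law $q$ of degree 2. Moreover $|z_l-x_l|=\frac65\tilde s_l\ge\sigma_l/2$.

*Step 3: correction.* For a group $l_1,\dots,l_r$ of size $\sigma$ with center $v$, put $b_t=\sum_{u>t}\psi_{vl_u}<2\eta\sigma$ for $t<r$. The effect of Step 1 is undone by passing each $b_t$ from $l_t$ to $l_{t+1}$ if $v$ is a donor, and in the reverse direction otherwise. Thus $y-x-\tilde d$ is a sum of terms $b(e_i-e_j)$, where $i$ and $j$ have the same type and the same size $\sigma$, with $x_j\ge x_i$ and $b<2\eta\sigma$. Each index occurs in at most fourteen terms.

In six times the dimension we have $(x,x,x,x,x,x)\to_q(x,z,z,z,z,z)$. For each term, transfer $6b$ between the first two blocks of the latter vector: from $z_j$ to $x_i$ if $i,j$ are recipients, and from $x_j$ to $z_i$ if they are donors. The gap is at least $\sigma/2$, so the weight is at most $24\eta$. This list is 14-thin with loads at most $336\eta$, so Lemma 2.2 applies again. The six resulting blocks have mean $y$, and Lemma 2.1 completes the proof. □

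## 4. Eigenvalues of sums.

We need three known facts. Terminology for Littlewood–Richardson (LR) tableaux and jeu de taquin follows [8].

**(A)** The triples $(\lambda(X),\lambda(Y),\lambda(X+Y))$ form a rational polyhedral convex cone. A triple of partitions $(\alpha,\beta,\nu)$ with at most $n$ parts belongs to it exactly when there is an LR tableau of shape $\nu/\alpha$ and content $\beta$. (See [12, 13] and [9, Theorems 1 and 11].)

**(B)** Read a skew tableau by rows, from left to right and starting with the bottom row. The longest nondecreasing subsequence of this word has the length of the first row of the rectification [8, Chapters 2 and 3].

**(C)** Rectify an LR tableau of shape $\nu/\alpha$ and content $\beta$ by sliding into the boxes of $\alpha$, taking the rows from last to first and each row from right to left. Write $k$ in each outer box vacated by a slide begun in row $k$. These labels form an LR tableau of shape $\nu/\beta$ and content $\alpha$. (This is tableau switching [3, §3].)

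A *cell* is a pair $(i,j)$ with $1\le j\le i\le n$. For an LR tableau of shape $\nu/\alpha$ and content $\beta$, let $a_{ij}$ count the entries $j$ in row $i$, and put

$$r_{ij}=\alpha_i+\sum_{l<j}a_{il},\qquad c_{ij}=\beta_j-\sum_{m>i}a_{mj}.$$

Then $c_{ii}=a_{ii}$ and $\nu_i=r_{ii}+c_{ii}$. Column strictness and the lattice word condition say respectively that

$$r_{i+1,j+1}\le r_{ij},\qquad c_{i+1,j+1}\le c_{ij}\qquad(j\le i<n). \tag{4.1}$$

Conversely, nonnegative integers $a_{ij}$ with column sums $\beta_j$ that satisfy (4.1) describe an LR tableau (cf. [15]).

Define $g=(c-r)/2$ and $z=(c+r)/2$ at each cell. Call $(i',j')$ *later* than a different cell $(i,j)$ if $i'\le i$ and $j'\ge j$. By (4.1), a step from $(i,j)$ to $(i,j+1)$ raises $r$ by exactly $a_{ij}$ and lowers $c$ by at least $a_{ij}$. A step to $(i-1,j)$ lowers $c$ by exactly $a_{ij}$ and raises $r$ by at least $a_{ij}$. Hence $z$ is nonincreasing in each index, and

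$$g_{i'j'}\le g_{ij}-a_{ij}\quad\text{if $(i',j')$ is later than $(i,j)$.} \tag{4.2}$$

Now define

$$b_{ij}=\min\bigl(a_{ij},\max(g_{ij},0)\bigr),\qquad \alpha'_i=\alpha_i+\sum_jb_{ij},\qquad \beta'_j=\beta_j-\sum_ib_{ij}.$$

In the language of [13], we are cutting a honeycomb along the line where two of its coordinates agree. By (4.2),

$$\text{if $b>0$ at a cell, then $b=a$ at every earlier cell.} \tag{4.3}$$

**LEMMA 4.1.** *For any LR tableau, a regular exchange carries $(\alpha,\beta)$ to $(\alpha',\beta')$.*

*Proof.* Let the $j$th coordinate of $\beta$ donate $b_{ij}$ to the $i$th coordinate of $\alpha$. Consider only cells with $b_{ij}>0$. By (4.3),

$$I_{ij}=[r_{ij},r_{ij}+b_{ij}]\subset[\alpha_i,\alpha'_i],\qquad I'_{ij}=[c_{ij}-b_{ij},c_{ij}]\subset[\beta'_j,\beta_j].$$

Since $b_{ij}\le g_{ij}$, the first interval lies below the second. On passing to a later cell, $I$ moves up and $I'$ moves down, with no overlap of interiors.

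For fixed $j$, the highest $I_{ij}$ belongs to the latest cell, where $I'_{ij}$ has lower end $\beta'_j$. So all these $I_{ij}$ lie below $\beta'_j$. In the same way, for fixed $i$, all the $I'_{ij}$ lie above $\alpha'_i$. □

**LEMMA 4.2.** *Suppose that $\alpha=\beta$ and that all $\alpha_i$ and $a_{ij}$ are even. Then $a'=a-b$ describes an LR tableau of shape $\nu/\alpha'$ and content $\beta'$. It satisfies $g'_{ij}\le0$ wherever $a'_{ij}>0$.*

*Proof.* The $b_{ij}$ are integers, and $b_{ii}=0$ because $c_{ii}\le\alpha_i\le r_{ii}$. We have

$$r'_{ij}=r_{ij}+\sum_{l\ge j}b_{il}=\alpha'_i+\sum_{l<j}a'_{il},\qquad c'_{ij}=c_{ij}-\sum_{m\le i}b_{mj}=\beta'_j-\sum_{m>i}a'_{mj}.$$

Thus $g'\le g-b$. This proves the last assertion, since $b<a$ implies $b\ge g$. By (4.3), one of the two sums in each formula vanishes, so

$$r'_{ij}=\max(r_{ij},\alpha'_i),\qquad c'_{ij}=\min(c_{ij},\beta'_j).$$

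Condition (4.1) is therefore inherited, provided that $\alpha'$ and $\beta'$ are nonincreasing.

To check this, we first claim that at every cell

$$\alpha'_i\ge\min(r_{ij},z_{ij}),\qquad \beta'_j\le\max(c_{ij},z_{ij}).$$

If $b_{il}=a_{il}$ for all $l<j$, then $\alpha'_i\ge r_{ij}$. Otherwise the least $l$ with $b_{il}<a_{il}$ gives $\alpha'_i\ge r_{il}+g_{il}=z_{il}\ge z_{ij}$. Likewise, either $\beta'_j\le c_{ij}$, or the greatest $m>i$ with $b_{mj}<a_{mj}$ gives $\beta'_j\le z_{mj}\le z_{ij}$.

If row $i+1$ of $b$ vanishes, then $\alpha'_{i+1}=\alpha_{i+1}\le\alpha'_i$. Otherwise take the greatest $j$ with $b_{i+1,j}>0$. Then $j\le i$, and

$$\alpha'_{i+1}=r_{i+1,j}+b_{i+1,j}\le\min(r_{ij},z_{ij})\le\alpha'_i.$$

If column $j$ of $b$ vanishes, then $\beta'_j=\beta_j\ge\beta'_{j+1}$. Otherwise take the least $i$ with $b_{ij}>0$. Then $i>j$, and

$$\beta'_j=c_{ij}-b_{ij}\ge\max(c_{i,j+1},z_{i,j+1})\ge\beta'_{j+1}.\qquad\square$$

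The remaining amounts $a'$ would move from lower values to higher ones. Tableau switching reverses the roles of donors and recipients, and so removes this difficulty.

**LEMMA 4.3.** *Suppose that an LR tableau of shape $\nu/\alpha$ and content $\beta$ satisfies $g_{ij}\le0$ wherever $a_{ij}>0$. Then a regular exchange carries $(\beta,\alpha)$ to $(\nu/2,\nu/2)$.*

*Proof.* Consider a nonempty nondecreasing subsequence of the word of rows $k,\dots,n$. It draws its letters from a chain of successively later cells with $a>0$, ending in some row $i\ge k$. Append $(i,i)$ to the chain if it is absent. Since $g\le0$ at the first cell, summing (4.2) along the chain bounds the length of the subsequence by

$$a_{ii}-g_{ii}=\nu_i/2\le\nu_k/2.$$

Use stars for the data of the switched tableau in (C). The slides begun in rows $n,\dots,k$ rectify rows $k,\dots,n$ of the original tableau, and leave $\nu_k-a^*_{kk}=r^*_{kk}$ of its entries in row $k$. By (B), $r^*_{kk}\le\nu_k/2$. Hence

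$$0\le g^*_{kk}=\nu_k/2-r^*_{kk}\le a^*_{kk}.$$

So $b^*_{kk}=g^*_{kk}$, and (4.2) gives $b^*=a^*$ off the diagonal. Now apply Lemma 4.1 to the switched tableau. Recipient $k$ ends at $r^*_{kk}+g^*_{kk}=\nu_k/2$, and donor $k$ ends at $c^*_{kk}-g^*_{kk}=\nu_k/2$. □

The main result follows.

**THEOREM 4.4.** *There are constants $C,c>0$ and a law $p$ with $p_k\le C\exp(-ck^{1/8})$ having the following property. For every $n$ and all $n\times n$ Hermitian matrices $X$ and $Y$, there are permutation matrices $P_k$ with*

$$\lambda(X+Y)=\sum_{k=1}^\infty p_kP_k\bigl(\lambda(X)+\lambda(Y)\bigr).$$

*Proof.* Let $q$ be the law in Theorem 3.3, and let $p=q\times q\times(\frac12,\frac12)$, which has degree 8. Put $\alpha=\lambda(X)+\lambda(Y)$ and $\gamma=\lambda(X+Y)$. Adding the triples of $(X,Y)$ and $(Y,X)$ shows that $(\alpha,\alpha,2\gamma)$ lies in the cone of (A).

We prove that $\alpha\to_p\gamma$ for every pair with this property. These pairs form a rational polyhedral cone, so by Lemma 2.1(c) we may assume that $\alpha$ and $\gamma$ are rational. After scaling and adding a common constant to all coordinates, they are partitions. By (A) there is an LR tableau of shape $2\gamma/\alpha$ and content $\alpha$. Doubling all the data preserves (4.1), so we may assume that they are even.

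Lemma 4.1 and Theorem 3.3 give $(\alpha,\alpha)\to_q(\alpha',\beta')$. Lemmas 4.2 and 4.3, with Theorem 3.3, give $(\beta',\alpha')\to_q(\gamma,\gamma)$. Now apply Lemma 2.1(a) and (b). □

Real symmetric matrices are included as a special case.

## 5. Examples.

*Truncation.* For $0<\delta<1$, the first $O(\log^8(2/\delta))$ terms of $p$ have sum at least $1-\delta$. Normalizing them gives a convex combination of that many permutations of $\alpha=\lambda(X)+\lambda(Y)$. It lies within $2\delta\|\alpha\|$ of $\lambda(X+Y)$, simultaneously in all permutation-invariant norms.

*A limit on the decay.* Let $2X$ and $2Y$ be rank-one projections on $\mathbb C^2$. Then $\alpha=(1,0)$, and $\lambda(X+Y)=(t,1-t)$ can have any $t\in[1/2,1]$. So every such $t$ is a subsum of any universal law. If the terms after the $m$th have sum $\delta$, then $2^m$ intervals of length $\delta$ cover $[1/2,1]$. Hence

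$$\sum_{k>m}p_k\ge2^{-m-1}.$$

*Lidskii's theorem.* It is also known that $\lambda(X+Y)-\lambda(X)$ is an average of permutations of $\lambda(Y)$ [9, §1]. This statement admits no universal law. Take $X=\operatorname{diag}(n,\dots,1)$. By the converse of the interlacing theorem, there is a rank-one projection $Y$ whose addition raises every eigenvalue by $1/n$. All the weights must then be at most $1/n$.

*Diagonal blocks.* If $X$ is partitioned with two diagonal blocks $X_{11}$ and $X_{22}$, then $X_{11}\oplus X_{22}=(X+SXS)/2$, where $S=I\oplus(-I)$. Hence $\lambda(X)\to_p(\lambda(X_{11}),\lambda(X_{22}))$.

*Singular values.* For square complex matrices, write $s(X)$ for the nonincreasing vector of singular values. Put $\alpha=s(X)+s(Y)$ and $\gamma=s(X+Y)$. Applied to the Hermitian dilations, Theorem 4.4 gives $(\alpha,-\alpha)\to_p(\gamma,-\gamma)$. Take half the difference of the two blocks, and split each permutation as in Lemma 2.1(b), retaining the signs. This expresses $\gamma$ as an average of signed permutations of $\alpha$, with the universal law $p\times(\frac12,\frac12)$.

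## 6. Approximate convexity and random unitary mixing.

Let $h=H(p)<\infty$ be the entropy of the law in Theorem 4.4. We use two standard properties of entropy. Merging terms of a law does not increase it. Also, by Kraft's inequality, the terms of a finite law $q$ can be placed at the leaves of a binary tree, at depths $d_i$ satisfying $\sum q_id_i\le H(q)+1$.

**COROLLARY 6.1.** *If $f:\mathbb R^n\to(-\infty,+\infty]$ is symmetric and $\varepsilon$-convex, then $f\circ\lambda$ is $(h+2)\varepsilon$-convex.*

*Proof.* Applying (1.2) at each branching of the tree gives, for any finite law $q$,

$$f\Bigl(\sum q_ix^i\Bigr)\le\sum q_if(x^i)+(H(q)+1)\varepsilon.$$

Apply Theorem 4.4 to $tX$ and $(1-t)Y$, and merge equal permutations. The resulting law is finite and has entropy at most $h$. By symmetry,

$$f\bigl(\lambda(tX+(1-t)Y)\bigr)\le f\bigl(t\lambda(X)+(1-t)\lambda(Y)\bigr)+(h+1)\varepsilon.$$

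One more use of (1.2) finishes the proof. □

Neither boundedness nor semicontinuity is assumed, and the case $\varepsilon=0$ is Davis's theorem.

Some loss in the constant is unavoidable. Take $0<b<a<1/2$, and put

$$\gamma=(\tfrac12+a,\tfrac12+b,\tfrac12-b,\tfrac12-a),\qquad \Delta=\Bigl\{x\in[0,1]^4\Bigm|\sum x_i=2\Bigr\}.$$

Let $f$ equal $0$ at the vertices of $\Delta$, $3/2-a$ at the permutations of $\gamma$, $1$ elsewhere on $\Delta$, and $+\infty$ outside. A segment in $\Delta$ through $\gamma$ cannot have two vertices as ends, since $\gamma$ has four distinct coordinates in $(0,1)$. If one end is a vertex, the other has weight at least $1/2-a$, as a zero coordinate of the vertex shows. Hence $f$ is 1-convex. But $\gamma$ is the spectrum of the mean of two rank-two projections, each a direct sum of $2\times2$ blocks. Letting $a\to0$, we see that $h+2$ cannot be replaced by a constant below $3/2$.

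Our last application compares two ways of mixing a spectrum.

**COROLLARY 6.2.** *Let $X$ be Hermitian, let $q$ be a finite law, and let $Z=\sum q_iU_iXU_i^*$ with each $U_i$ unitary. Then $\lambda(X)\to_w\lambda(Z)$ for some law $w$ with*

$$H(w)\le(h+1)(H(q)+1).$$

*Proof.* Add the matrices $q_iU_iXU_i^*$ along the binary tree for $q$, applying Theorem 4.4 at each branching. This gives $\lambda(Z)=\sum q_iB_i\lambda(X)$, where $B_i$ is a product of at most $d_i$ matrices of the form $\sum p_kP_k$. Expanding the products gives a law with entropy at most $H(q)+h\sum q_id_i$. □

Thus the effect of a random unitary conjugation on a given spectrum can be reproduced by a random permutation of comparable entropy, in any dimension. The linear growth in $H(q)$ is necessary. If the $U_iXU_i^*$ are mutually orthogonal rank-one projections, then $q$ arises by merging terms of $w$, and so $H(w)\ge H(q)$.
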